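# Active De-anonymization Without a Network Model: Optimal Query Bounds for Users Outside Crowds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active de-anonymization by group membership queries has so far been analyzed for networks drawn from a random model. Here the network is an arbitrary, unknown bipartite graph with $m$ users and $n$ groups. The attacker has a noisy scan of the graph, receives one noisy response per group, and can test identities exactly. Errors are independent and their rates are known. Roughly, a set of users is a *crowd* if too few groups contain a fraction of it between $p$ and $q$. We give an attack that sets aside disjoint crowds and identifies every remaining user with $(1+\epsilon)\log m/R+O(1)$ membership queries and $O(\log n)$ identity queries in expectation, with constants depending on $\epsilon$ and $R$. Here $R$ is the least mutual information between a scanned bit and a response, over edge probabilities in $[p,q]$. The coefficient $1/R$ is minimax optimal, so networks with independent edges are the hardest networks without large crowds. A second attack runs in polynomial time. For a uniform victim, it nearly matches the success rate of any attacker who knows the network, asks $k$ membership queries, and tolerates $C\sqrt{k\log m}$ false answers. It needs at most $k$ membership queries, at the price of additional identity queries. When all error rates are positive, this square-root threshold is optimal up to the constant.

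## I. Introduction

A website can learn who is visiting it by testing which social network groups appear in the visitor's browser history. Wondracek et al. [1] demonstrated such an attack. The attacker scans the groups' member lists in advance, sends *group membership* (GM) queries to the victim's browser, and confirms a candidate with a *user identity* (UID) query. Both the scan and the GM responses contain errors.

Shirani, Garg and Erkip [2] asked how many queries are needed. For independent, identically distributed edges they obtained about $\log m/I(U;Y)$ queries, where $U$ is a scanned bit and $Y$ is the corresponding response. The same mutual information is the capacity of biometric identification [6]. Later work treats nonuniform victims and gives a converse [3], and covers block, preferential attachment and power-law models [4], [5].

All of these guarantees assume a random model of the network. An actual attacker faces one fixed network, has no model for it, and sees it only through the scan. This causes two difficulties. Without a prior on the network there is no posterior on the victim, so a group that halves the attacker's weights need not reveal much about her. Moreover, selecting groups by inspecting the scan can select the errors of the scan.

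Our first result removes the model and keeps the exact constant. We define a *crowd*, a relaxation of a $k$-anonymity class [10], and give an attack with the following guarantee on every network (Theorem 1). It sets aside disjoint sets that are crowds with high probability. It finds each remaining user with essentially the number of GM queries needed for independent edges, and with $O(\log n)$ UID queries when the parameters are fixed. The leading constant is optimal over networks without large crowds (Theorem 5). The preprocessing of this attack uses exhaustive search.

Our second result is a polynomial-time attack for a uniform victim (Theorem 2). We compare it, on every network, with an *informed* attacker who knows the true graph (Theorem 3). For fixed noise, and with an arbitrarily small fixed loss in success probability, it matches both of the following.

- **An informed attacker who asks $k$ GM queries and tolerates $C\sqrt{k\log m}$ false answers.** Our attack needs at most $k$ GM queries and some additional UID queries, although a constant fraction of its scan and responses is wrong.
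- **An informed attacker who asks $k$ exact queries when only a random $1/(Ck\log m)$ fraction of the groups is accessible.** Our attack needs $O(k^2\log(mn))$ queries.

When all four error rates are positive, the square root is optimal up to a constant and the square is optimal up to logarithmic factors (Theorem 5).

Conditions requiring that every set of candidates can be split are classical in exact and active learning [11], [12]. Nowak [13] and Naghshvar, Javidi and Chaudhuri [14] analyze noisy search with a known table and fresh noise on every repetition. Persistent noise is treated in [15], [16], again with a known table. In passive database matching, [7] allows general known distributions, [8] allows independent entries with an unknown distribution, and [9] gives sufficient conditions for sparse data. We know of no earlier optimal query bound for an arbitrary table that is itself observed through noise.

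We use several familiar tools: betting [17], multiplicative and capped weights [18], [19], and the cloning of one noisy observation into independent ones [20].

Section II defines the model and crowds. Section III presents the strategies and bounds, and Section IV concludes. Proofs are in the Appendix.

## II. Problem Formulation

Logarithms are natural, $[m]=\{1,\dots,m\}$, and $m,n\ge3$.

**Definition 1.** A *network* is a matrix $F\in\{0,1\}^{m\times n}$, where $F_{ij}=1$ means that user $i$ belongs to group $j$. The *scan* $\hat F$ is obtained by changing each 1 to 0 with probability $e_1$ and each 0 to 1 with probability $e_2$.

The victim is a user $J$. A GM query to group $j$ returns a bit $Y_j$, obtained from $F_{Jj}$ in the same way with probabilities $f_1,f_2$. Repeating the query returns the same bit. A UID query to user $i$ returns $\mathbb 1(J=i)$. All errors are independent of one another and of $J$.

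We assume that $\rho_e=1-e_1-e_2$ and $\rho_f=1-f_1-f_2$ are positive.

**Definition 2.** A *blind attack* is a randomized rule that chooses each query from the scan, the error rates and the previous answers. It ends at the first positive UID answer. It has then made $Q=Q_{GM}+Q_{UID}$ queries.

For $a\in(0,1)$, let $Z$ be Bernoulli$(a)$, and let $U$ and $Y$ be a scan of $Z$ and a response about $Z$. We write $I(a)=I(U;Y)$. This is the rate in [2] for edge probability $a$.

**Definition 3.** Let $0<p\le q<1$ and $N\le n$. For a nonempty set $\mathcal K$ of users, let $a_j(\mathcal K)$ be the fraction of $\mathcal K$ that belongs to group $j$. The *margin* of group $j$ is
$$\mu_j(\mathcal K)=\min\{a_j(\mathcal K)-p,\;q-a_j(\mathcal K)\}.$$
The set $\mathcal K$ is a *$(p,q,N)$-crowd* if every $N$ distinct groups have negative total margin.

In particular, fewer than $N$ groups contain a fraction of a crowd that lies in $[p,q]$. For $q=1-p$, the definition says that the *minority fractions* $\min\{a_j,1-a_j\}$ of any $N$ groups have average below $p$. Whenever a statement calls for $N>n$, we append empty groups, whose scans and responses the attacker can simulate.

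The following networks have no large crowds. In each example the constants are fixed and $N/\log m\to\infty$.

**Example 1 (independent edges).** Let the edges be independent with probability $a\in(p,q)$. By Lemma 1 below, with high probability there is no $(p,q,N)$-crowd of more than $C\log n$ users.

**Example 2 (dependent edges).** Let $p<p'\le1/2$, and let $H_b$ be the binary entropy. Suppose that on some fixed $N$ groups, each row has min-entropy at least $NH_b(p')$ given the preceding rows. On these groups, the rows of a $(p,1-p,N)$-crowd of size $s$ have total distance less than $pNs$ from a single vector. Such a crowd therefore exists with probability at most $m^s2^Ne^{-sN(H_b(p')-H_b(p))}$. With high probability, all crowds have bounded size.

**Example 3 (nested communities).** Place the users at the leaves of a binary tree, and let the leaves below each node form $N$ groups. Every set of two or more users has between one third and two thirds of its members below some node. It is therefore not a $(1/3,2/3,N)$-crowd.

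## III. Expected Number of Queries: Strategies and Bounds

Let $\Delta_L(\mathcal G)$ denote the probability vectors on $\mathcal G$ whose entries are at most $1/L$. Both strategies use two standard estimates, proved in Appendix A. In them, $0<\delta<1$, and $N\le n$ and $L$ are integers with
$$N\ge16\delta^{-2}\log m,\qquad L\ge16\delta^{-2}\log n.$$

**Lemma 1.** *Let $\xi_{ij}$ be independent and centered, each with values in an interval of length 2. With probability at least $1-m^{-5}$,*
$$\Big|\sum_{i,j}w_iv_j\xi_{ij}\Big|\le\delta$$
*for all $w\in\Delta_L([m])$ and all $v\in\mathbb R^n$ with $\|v\|_1\le1$ and $\|v\|_\infty\le1/N$.*

**Lemma 2.** *Let $M\in[-1,1]^{m\times n}$ and $w\in\Delta_{2L}(\mathcal G)$. Put each $i\in\mathcal G$ in $\mathcal K$ independently with probability $2Lw_i$. With probability at least $1/2$, we have $|\mathcal K|\ge L$ and*
$$\Big|\frac1{|\mathcal K|}\sum_{i\in\mathcal K}M_{ij}-\sum_iw_iM_{ij}\Big|\le\delta\quad\text{for all }j.$$

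### A. Minimax Betting Strategy (MBS)

In this strategy, each user holds a weight and bets it on the responses according to her scanned row. The total weight never grows, so no log-weight can increase by more than $\log m$. Groups are selected so that all but $2L$ users *would* gain about $R$ per query if they were the victim. After slightly more than $\log m/R$ queries, the actual victim cannot have gained at this rate. She must then be one of the exceptions, and an independent copy of the scan reveals who they are.

Fix $\epsilon\in(0,1)$ and a small absolute constant $c>0$. Set
$$R=\min_{p\le a\le q}I(a),\qquad \eta=c\epsilon R,\qquad \Lambda=2\log\frac1\eta,\qquad \tau=\frac{\epsilon}{20\Lambda},$$
$$R_1=(1-\epsilon/10)(R-\eta),\qquad R_2=R_1-5\eta,\qquad \phi(b)=\frac{1-b^{-\tau}}{\tau}.$$
The function $\phi$ is a concave substitute for $\log b$.

**Step 1: two copies.** Let $W_x$ be the law of a response about a true bit $x$. Let $V_x$ be the law of its scan after a further flip with probability $\eta^2$. Independently for each entry, draw $(U_{ij},B_{ij})=(u,\pm1)$, where $u\in\{0,1\}$, with probability
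$$\frac12\Big[\eta^2+(1-2\eta^2)\mathbb 1(u=\hat F_{ij})\pm\eta^3V_1(u)\frac{\hat F_{ij}-e_2}{\rho_e}\Big].$$
The scan channel passes its input with probability $\rho_e$ and otherwise ignores it. Hence $\rho_e\ge R\ge2\eta$, and these probabilities are nonnegative.

For $F_{ij}=x$, averaging over the scan gives $V_x(u)(1\pm\eta^3x)/2$. Thus the *working copy* $U$ and the *audit copy* $B$ are independent. Two unbiased estimates of $F_{ij}$ are $\eta^{-3}B_{ij}$ and
$$\tilde F_{ij}=\frac{U_{ij}-V_0(1)}{V_1(1)-V_0(1)}.$$
The denominator is at least $\eta$.

**Step 2: removing crowds.** Let $\tilde\mu_j$ be the margin computed from $\tilde F$. Start with $\mathcal G=[m]$. As long as possible, remove a set $\mathcal K\subseteq\mathcal G$ of at least $L$ users for which every $N$ groups have average $\tilde\mu_j(\mathcal K)$ below $-2\eta^3$. If fewer than $2L$ users remain, send UID queries to them, then to all other users, and stop.

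**Step 3: GM queries.** The bets come from the next lemma, also proved in Appendix A.

**Lemma 3.** *For every $\bar u\in[0,1]$ there is a function $b:\{0,1\}^2\to[\eta^2,\eta^{-2}]$ such that*
$$(1-\bar u)b(0,y)+\bar u\,b(1,y)\le1\quad\text{for }y=0,1,\tag{1}$$
*and such that $\gamma(x)=\sum_{u,y}V_x(u)W_x(y)\phi(b(u,y))$ satisfies*
$$(1-a)\gamma(0)+a\gamma(1)\ge R_1\quad\text{for all }a\in[p,q].\tag{2}$$

Give each $i\in\mathcal G$ the weight $\pi_i=1/m$. Each round proceeds as follows.

1. For each group $j$, take $b_j,\gamma_j$ from Lemma 3 with $\bar u=\sum_i\pi_iU_{ij}/\sum_i\pi_i$. Put $s_j=|\gamma_j(1)-\gamma_j(0)|$. Put $h_j(x)=x-p$ if $\gamma_j(1)\ge\gamma_j(0)$, and $h_j(x)=q-x$ otherwise.
2. By linear programming, find $v\in\Delta_N([n])$ that maximizes
$$\min_{w\in\Delta_{2L}(\mathcal G)}\sum_{i,j}w_iv_jh_j(\tilde F_{ij}).\tag{3}$$
3. Draw a group $j$ from the distribution $\nu_j\propto v_j/(s_j+\eta)$. If it has not been queried, query it and multiply each $\pi_i$ by $b_j(U_{ij},Y_j)$. Otherwise do nothing.

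**Step 4: UID queries.** In each round, put $\psi_j(x,u)=\sum_yW_x(y)\phi(b_j(u,y))$, extended affinely to real $x$. The *gain* of user $i$ in that round, and its observable estimate, are
$$g_i=\sum_j\nu_j\psi_j(F_{ij},U_{ij}),\qquad \hat g_i=\sum_j\nu_j\psi_j(\eta^{-3}B_{ij},U_{ij}).$$
There is a checkpoint after round $T_k=\lceil(\log m+k/\tau)/R_2\rceil$, for $k=1,\dots,\lceil2\log m\rceil$. At each checkpoint, send UID queries to the $2L$ users of $\mathcal G$ with the *smallest* average $\hat g_i$ so far. After the last checkpoint, search all users.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $0<p\le q<1$ and $0<\epsilon<1$, and let $N\le n$ and $L$ be integers with*
$$N\ge\eta^{-11}\log m,\qquad L\ge\eta^{-11}\log n.$$
*For every network, with probability at least $1-m^{-4}$, every set removed by the MBS is a $(p,q,N)$-crowd of at least $L$ users. For every victim $J$,*
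$$\mathbb E\big(Q_{GM}\mathbb 1(J\in\mathcal G)\big)\le(1+\epsilon)\frac{\log m}{R}+\eta^{-2},\qquad \mathbb E\big(Q_{UID}\mathbb 1(J\in\mathcal G)\big)\le5L.$$
*If the network has no such crowd, then $\mathbb E(Q)\le(1+\epsilon)\log m/R+6L$.*

*Proof.* See Appendix B.

**Remark 1.** The removed sets are disjoint. With high probability, the number of users left without a guarantee is thus at most the largest number that can be packed into disjoint crowds of size at least $L$.

**Remark 2.** In Examples 1 and 2, the attacker may discard all but $N$ groups. If $N$ is polylogarithmic in $m$, the total cost is $(1+\epsilon)\log m/R+O(\log\log m)$, with high probability over the network. Example 1 with a short interval around $a$ recovers the leading term of [2]. Example 2 shows that min-entropy can replace independence.

### B. Capped Weights Strategy (CWS)

This strategy gives up the exact constant. In exchange, it runs in polynomial time and has the optimal dependence of $N$ on $p$ when all error rates are positive. Let $0<p\le1/2$, and set
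$$\kappa=\frac{\min\{\rho_e,\rho_f\}}{10},\qquad\delta=\frac{\kappa^2p}{100},\qquad N=\lceil16\delta^{-2}\log m\rceil,\qquad L\ge16\delta^{-2}\log n.$$
Write $X_{ij}=2F_{ij}-1$.

**Step 1: three copies.** Let $P_x$ be the law of three independent signs with mean $\kappa(2x-1)$. Draw $(U_{ij},A_{ij},B_{ij})$ from
$$P_0+\frac{\hat F_{ij}-e_2}{\rho_e}(P_1-P_0).$$
This is a distribution, since pointwise $P_0\ge(1-\kappa)^3/8$ and $|P_1-P_0|\le7\kappa/8$. The result is three independent sign matrices, each with independent entries of mean $\kappa X_{ij}$. In the same way, each response is converted to a sign $y_j$ with mean $\kappa X_{Jj}$.

**Step 2: a run on a set $\mathcal G$.** If $|\mathcal G|<2L$, the run outputs $\mathcal G$. Otherwise, let $\mathcal S$ be the set of groups queried so far, and put $\sigma_i=\sum_{j\in\mathcal S}U_{ij}y_j$. With $H$ denoting entropy, compute
$$w=\underset{w'\in\Delta_{2L}(\mathcal G)}{\arg\max}\ \big(\delta\langle w',\sigma\rangle+H(w')\big),\qquad \beta_j=\frac12\Big(1-\frac1\kappa\Big|\sum_iw_iU_{ij}\Big|\Big).$$
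The maximizer has the form $w_i=\min\{1/(2L),\lambda e^{\delta\sigma_i}\}$ and is found by sorting. The number $\beta_j$ estimates the minority fraction of group $j$ under $w$.

While $|\mathcal S|<N$ and some unqueried group has $\beta_j\ge p/4$, query such a group and recompute. At the end, the run *jams* if every $N$ groups have total $\beta_j$ at most $pN/2$. If it does not jam, it outputs the $2L$ users of $\mathcal G$ with the largest values of $\sum_{j\in\mathcal S}B_{ij}y_j$.

**Step 3: rehearsals.** Start with $\mathcal G=[m]$. Put all users in a random order $i_1,i_2,\dots$, and draw $M$ uniformly from $\{0,\dots,\lceil m/\sqrt L\rceil-1\}$. For $t=1,\dots,M$, simulate a run on the current $\mathcal G$, using row $i_t$ of $A$ as the responses. If it jams, sample from its final $w$ until a set $\mathcal K$ satisfies Lemma 2 for the matrix $U$, and remove $\mathcal K$ from $\mathcal G$. Rehearsals send no queries to the victim.

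**Step 4: the attack.** Make one run on $\mathcal G$ with the victim's responses, and send UID queries to its output.

**Theorem 2.** *The CWS takes expected time polynomial in $m$ and $n$. It makes at most $N=O(\kappa^{-4}p^{-2}\log m)$ GM queries and $2L$ UID queries. For every network, with probability at least $1-m^{-4}$, every removed set is a $(p,1-p,N)$-crowd of at least $L$ users. If $J$ is uniform, then*
$$P(J\in\mathcal G\text{ and }J\text{ is not found})\le2L^{-1/2}+m^{-4}.$$

*Proof.* See Appendix C.

### C. Comparison with an Informed Attacker

An *informed* attack knows $F$ and has unlimited computing power. A deterministic informed attack *identifies user $i$ despite $r$ lies* if it finds her whenever the GM answers differ from her row in at most $r$ groups. This is a persistent version of the Rényi–Ulam game [21].

**Theorem 3.** *Fix the error rates and $\epsilon\in(0,1)$. There is a constant $C$ such that the following statements hold for every network and a uniform victim.*

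1. *Let $r\le k\le n$ and $r\ge C\sqrt{k\log m}$. Suppose an informed attack with at most $k$ GM queries and $\ell$ UID queries identifies a fraction $P_*$ of the users despite $r$ lies. Then the CWS succeeds with probability at least $P_*-\epsilon$, using at most $C(k/r)^2\log m\le k$ GM queries and $C\big(\ell+(k/r)^2\log n\big)$ UID queries.*
2. *Let each group be accessible to the informed attacker independently with probability $\theta\le1/(Ck\log m)$. Suppose this attacker knows the accessible groups, receives exact answers, and succeeds with probability $P_*$ within $k$ queries. Then the CWS, with its noisy access to all groups, succeeds with probability at least $P_*-\epsilon$ within $Ck^2\log(mn)$ queries.*

*The CWS uses the numerical parameters in these statements, but not the informed attack.*

*Proof.* See Appendix D.

### D. Converse Bounds

A first-order converse for independent edges is stated in [3]. We need a version that allows a vanishing edge probability, polynomially many UID queries, and groups chosen by inspecting the scan.

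**Theorem 4.** *Fix the error rates and $\epsilon\in(0,1)$, and let $m\to\infty$ with $\log n\le m^{o(1)}$. Let the entries of $F$ be independent Bernoulli$(a)$ variables, where $\min\{a,1-a\}\ge m^{-o(1)}$, and let $J$ be uniform. Even if it knows $a$, a blind attack succeeds within $(1-\epsilon)\log m/I(a)$ GM queries and $m^{\epsilon/3}$ UID queries with probability $o(1)$.*

*Proof.* See Appendix E.

**Theorem 5.** *Fix the error rates, let $J$ be uniform, and let $m\to\infty$.*

1. *Fix $p<q$. Suppose $N\le n$, $N/\log m\to\infty$, $L/\log n\to\infty$ and $L=m^{o(1)}$. Consider the networks with no $(p,q,N)$-crowd of at least $L$ users, and the blind attacks with $\mathbb E(Q_{UID})\le6L$ on all of them. Then*
$$\inf_{\text{attack}}\ \max_{F}\ \mathbb E(Q_{GM})=(1+o(1))\frac{\log m}{\min_{p\le a\le q}I(a)}.$$
*If also $L=o(\log m)$, the same formula holds for $\mathbb E(Q)$, with the infimum over all blind attacks.*

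*In the next two parts, $e_1,e_2,f_1,f_2>0$, $k/\log m\to\infty$ and $k=m^{o(1)}$. The constant $c'>0$ depends only on the error rates.*

2. *There is a distribution on networks with $k$ groups under which every blind attack with $m^{1/6}$ queries succeeds with probability $o(1)$. Yet with high probability, an informed attack with $k$ GM queries and $O(\sqrt{k/\log m})$ UID queries identifies all users despite $c'\sqrt{k\log m}$ lies.*
3. *For $\theta=1/(Ck\log m)$, there is a distribution on networks with $n=m^{o(1)}$ under which the informed attacker of Theorem 3, part 2, succeeds with probability $1-o(1)$. Every blind attack with $c'k^2/\log m$ queries succeeds with probability $o(1)$.*

*Proof.* See Appendix F.

**Remark 3.** For a suitable $p$ of order $\sqrt{\log m/k}$, the networks in part 2 have, with high probability, no $(p,1-p,k)$-crowd of more than $O(1/p)$ users. So for positive error rates, the order $p^{-2}\log m$ of $N$ in Theorem 2 cannot be reduced.

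## IV. Conclusion

The query count $\log m/I(U;Y)$ needs neither independent memberships nor a model of the network. It extends to all users outside crowds, with the least favorable edge probability in $[p,q]$, and independent edges are the worst case. Tolerance to order $\sqrt{k\log m}$ lies among $k$ queries already makes a network vulnerable under constant noise in both the scan and the responses.

These results assume independent errors with known rates. Optimality is in the minimax sense, and a particular network may admit a faster attack. The exponent 11 in Theorem 1 has not been optimized.

## Appendix

### A. Proofs of Lemmas 1–3

*Lemma 1.* It suffices to check extreme points. There, $w$ is uniform on $L$ users, and $v$ has $N$ nonzero entries, each $\pm1/N$. There are at most $m^L(2n)^N$ such pairs, and they are closed under $v\mapsto-v$. By Hoeffding's inequality, each gives a sum above $\delta$ with probability at most $e^{-\delta^2LN/2}$. Since $L\log m+N\log(2n)\le3\delta^2LN/16$, the total probability is at most $e^{-5\delta^2LN/16}\le m^{-5}$. ∎

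*Lemma 2.* The Chernoff bound gives $P(|\mathcal K|<L)\le e^{-L/4}$. Put $\bar M_j=\sum_iw_iM_{ij}$. The sum $\sum_{i\in\mathcal K}(M_{ij}-\bar M_j)$ has mean zero and variance at most $2L$, and its centered terms are bounded by 2. By Bernstein's inequality, its absolute value exceeds $\delta L$ with probability at most $2e^{-\delta^2L/6}$. Finally, $e^{-L/4}+2ne^{-\delta^2L/6}<1/2$. ∎

*Lemma 3.* We first record an inequality. If $P,P'$ are distributions and $\imath=\log(P/P')\le\Lambda'$ with $\Lambda'\ge0$, then
$$\mathbb E_P(\imath^2)\le(2+\Lambda')D(P\|P').\tag{4}$$
Indeed, $t^2\le(2+\Lambda')(t+e^{-t}-1)$ for $t\le\Lambda'$, and $\mathbb E_Pe^{-\imath}\le1$.

The functions $b$ with the stated range that satisfy (1) form a compact convex set. The left side of (2) is concave in $b$ and affine in $a$. By the minimax theorem, it is enough to find a suitable $b$ for each fixed $a$.

Let $P(u,y)=(1-a)V_0(u)W_0(y)+aV_1(u)W_1(y)$. Its mutual information is at least $I(a)-H_b(\eta^2)\ge R-\eta$, because revealing the extra flip restores the original scan. Let $V'$ be the Bernoulli law whose parameter is the point of $[\eta^2,1-\eta^2]$ nearest to $\bar u$. Take
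$$b(u,y)=P(u|y)/V'(u).$$
Since $P(1|y)\in[\eta^2,1-\eta^2]$, this function has the required range. If $\bar u$ lies in that interval, (1) is an equality. If $\bar u<\eta^2$, then $b(1,y)\ge1\ge b(0,y)$, so (1) follows from the equality at $\eta^2$. The remaining case is symmetric.

We have $\mathbb E_P\log b=D(P\|V'\times P_Y)\ge R-\eta$. As $\tau|\log b|\le1$, we also have $\phi(b)\ge\log b-\tau\log^2b$. By (4),
$$\mathbb E_P\,\phi(b)\ge\big(1-\tau(2+\Lambda)\big)(R-\eta)\ge R_1.\qquad∎$$

### B. Proof of Theorem 1

Choose $c$ so that $\Lambda\ge2$, $\eta\Lambda^2\le10^{-3}$ and $R_2\ge R/(1+\epsilon)$. Then
$$|\psi_j|\le2\Lambda\text{ on }\{0,1\}^2,\qquad s_j\le4\Lambda,\qquad T_k\le\eta^{-2}\log m.$$
Write $\nu_j=\zeta v_j/(s_j+\eta)$. The normalizing factor satisfies $\zeta\le5\Lambda$, so
$$\nu_j\le\eta^{-2}v_j\le\eta^{-2}/N.\tag{5}$$

**The good event.** Apply Lemma 1 with $\delta=\eta^4$ to the arrays $\mathbb 1(F_{ij}=x)(U_{ij}-V_x(1))$, for $x=0,1$. Let $\mathcal E$ be the event that both conclusions hold. Then $P(\mathcal E^c)\le2m^{-5}$.

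For $\chi:\{0,1\}^2\to[-1,1]$, put $\bar\chi(x)=\sum_uV_x(u)\chi(x,u)$. Then
$$\chi(x,u)-\bar\chi(x)=(\chi(x,1)-\chi(x,0))(u-V_x(1)).$$
On $\mathcal E$, the following bounds therefore hold simultaneously for all $w\in\Delta_L([m])$, all $v\in\Delta_N([n])$ and all such functions $\chi_j$:
$$\Big|\sum_{i,j}w_iv_j\big(\chi_j(F_{ij},U_{ij})-\bar\chi_j(F_{ij})\big)\Big|\le4\eta^4,\tag{6}$$
$$\sum_jv_j\Big|\sum_iw_i(\tilde F_{ij}-F_{ij})\Big|\le2\eta^3.\tag{7}$$
In particular, they hold for choices that depend on the data.

The margin is a 1-Lipschitz function of $a_j$. By (7), every set removed in Step 2 is a crowd on $\mathcal E$. This proves the first assertion.

If $|\mathcal G|<2L$, a victim in $\mathcal G$ is found with fewer than $2L$ UID queries. Assume from now on that $|\mathcal G|\ge2L$. For the analysis, let the rounds continue to the last checkpoint even if the victim has been found. The rounds then do not depend on $B$.

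**Few users have small gain.** Fix a round and $w\in\Delta_{2L}(\mathcal G)$. Lemma 2, applied to $U$, gives a set $\mathcal K\subseteq\mathcal G$ of at least $L$ users. Its column averages of $\tilde F$ are within $\eta^3$ of those under $w$.

Since Step 2 has ended, some $N$ groups have average $\tilde\mu_j(\mathcal K)\ge-2\eta^3$. Each $h_j$ is affine with slope $\pm1$, and $h_j(a)\ge\min\{a-p,q-a\}$. The uniform distribution on these groups thus has payoff at least $-3\eta^3$ against $w$ in (3). By the minimax theorem, the selected $v$ has payoff at least $-3\eta^3$ against every $w$. On $\mathcal E$, (7) gives
$$\sum_{i,j}w_iv_jh_j(F_{ij})\ge-5\eta^3\quad\text{for all }w\in\Delta_{2L}(\mathcal G).$$

Evaluating (2) at $a=p$ or $a=q$ gives, for $x\in\{0,1\}$,
$$\gamma_j(x)\ge R_1+s_jh_j(x)\ge R_1-\eta+(s_j+\eta)h_j(x).$$
Note that $\bar\psi_j=\gamma_j$. By (5), the functions $(\nu_j/v_j)\psi_j$ are bounded by $2\Lambda\eta^{-2}$. Applying (6) to them, after scaling, yields
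$$\begin{aligned}\sum_iw_ig_i&\ge\sum_{i,j}w_i\nu_j\gamma_j(F_{ij})-8\Lambda\eta^2\\&\ge R_1-\eta+\zeta\sum_{i,j}w_iv_jh_j(F_{ij})-8\Lambda\eta^2\\&\ge R_1-2\eta.\end{aligned}$$
Let $\bar g_i$ be the average gain over the first $T=T_k$ rounds. The last bound holds in every round, so it also holds for $\bar g$. Taking $w$ uniform on any $2L$ users, we conclude that on $\mathcal E$,
$$\big|\{i\in\mathcal G:\bar g_i<R_1-2\eta\}\big|<2L.\tag{8}$$

**The victim has small gain.** Condition on $U$ and $\mathcal G$, with $J\in\mathcal G$. Let $b^{(t)}$ be the factor applied to $\pi_J$ in round $t$. It equals 1 if the drawn group was already queried.

By (5), previously queried groups have $\nu$-mass at most $T\eta^{-2}/N\le\eta^7$. Given the past, the response of an unqueried group $j$ has law $W_{F_{Jj}}$. Consequently $\mathbb E(\phi(b^{(t)})\mid\text{past})\ge g_J-\eta$, and
$$\mathbb E\big((b^{(t)})^{-\tau}\mid\text{past}\big)\le1-\tau(g_J-\eta)\le e^{-\tau(g_J-\eta)}.$$
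The gain in each round is determined by the past. Iterating gives
$$\mathbb E\Big((m\pi_J)^{-\tau}e^{\tau T(\bar g_J-\eta)}\Big)\le1.$$
By (1), the total weight never increases, so $\pi_J\le1$. Markov's inequality now gives
$$P(\bar g_J\ge R_1-4\eta)\le e^{-\tau(TR_2-\log m)}\le e^{-k}.\tag{9}$$

**The audit is accurate.** Condition on $U$ and on all rounds. The average of $\hat g_i$ differs from $\bar g_i$ by
$$\sum_jc_{ij}(\eta^{-3}B_{ij}-F_{ij}),$$
where $|c_{ij}|$ is at most $4\Lambda$ times the average of $\nu_j$. By (5), $\sum_jc_{ij}^2\le16\Lambda^2\eta^{-2}/N$. The terms are independent and centered. By Hoeffding's inequality, the difference exceeds $\eta$ in absolute value with probability at most
$$2\exp\big(-\eta^{10}N/(32\Lambda^2)\big)\le m^{-5}.$$

**Counting queries.** Suppose that $\mathcal E$ holds, that all audit errors at checkpoint $k$ are at most $\eta$, and that $\bar g_J<R_1-4\eta$. Every user whose estimate is at most the victim's then belongs to the set in (8). The victim is therefore queried. Since $k\le3\log m$,
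$$P(J\in\mathcal G,\ J\text{ is not found by checkpoint }k)\le e^{-k}+2m^{-5}+m^{-4}\le2e^{-k}.$$

The expected number of checkpoints reached with $J\in\mathcal G$ is at most $1+\sum_{k\ge1}2e^{-k}<2.2$. Each uses $2L$ UID queries. The final search contributes at most $m\cdot2m^{-2}<1$ in expectation. The UID cost is thus at most $5L$. The GM cost is at most
$$\frac{\log m}{R_2}+2.2\Big(\frac1{\tau R_2}+1\Big)\le(1+\epsilon)\frac{\log m}{R}+\eta^{-2}.$$

If there is no crowd of at least $L$ users, then $P(J\notin\mathcal G)\le m^{-4}$. GM queries are made only when $m\ge2L\ge\eta^{-2}$, so always $Q\le m\log m+m$. The event $J\notin\mathcal G$ thus adds less than 1 to $\mathbb E(Q)$. ∎

### C. Proof of Theorem 2

The query and time bounds follow from the description. Let $\mathcal E$ be the event of Lemma 1 for the array $U_{ij}-\kappa X_{ij}$.

**Removed sets are crowds.** After a jam, passing from $w$ to $\mathcal K$ changes each $\beta_j$ by at most $\delta/(2\kappa)$. On $\mathcal E$, passing to the true minority fractions changes the average over any $N$ groups by at most $\delta/(2\kappa)$. That average is therefore at most $p/2+\delta/\kappa<p$.

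**The real run rarely jams.** Put $M_0=\lceil m/\sqrt L\rceil$, and imagine performing $M_0$ rehearsals. Each jam removes at least $L$ users, so there are at most $m/L$ jams. Rehearsal $M+1$ therefore jams with probability at most $m/(LM_0)\le L^{-1/2}$.

The victim is one of $i_1,\dots,i_M$ with probability at most $L^{-1/2}$. Suppose she is not, and condition on $U$, $M$ and the first $M$ rehearsals. Then $J$ and her responses have the same joint law as $i_{M+1}$ and the corresponding row of $A$. Hence the real run jams with probability at most $2L^{-1/2}$.

**A run that does not jam succeeds.** Assume $|\mathcal G|\ge2L$. Let $u_j$ be the value of $\sum_iw_iU_{ij}$ just before group $j$ is queried. With probability at least $1-m^{-4}$, the event $\mathcal E$ holds, and at the end of the run each of the sums
$$\sum_{j\in\mathcal S}X_{ij}(y_j-\kappa X_{Jj}),\qquad\sum_{j\in\mathcal S}(B_{ij}-\kappa X_{ij})y_j,\qquad\sum_{j\in\mathcal S}u_j(y_j-\kappa X_{Jj})$$
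has absolute value at most $\delta N$, for all $i$. Indeed, each is a martingale with at most $N$ increments, each confined to an interval of length 2. Each bound fails with probability at most $2e^{-\delta^2N/2}\le2m^{-8}$. Assume that all these bounds hold.

Let $d_i$ be the Hamming distance between rows $i$ and $J$ of $F$ on $\mathcal S$. The first sum and $\mathcal E$ give
$$\big|\langle w',\sigma\rangle-\kappa^2(|\mathcal S|-2\langle w',d\rangle)\big|\le2\delta N\quad\text{for all }w'\in\Delta_{2L}(\mathcal G).\tag{10}$$
Suppose that some $w'\in\Delta_{2L}(\mathcal G)$ has $\langle w',d\rangle<pN/10$. We show that the run jams.

First we rule out $|\mathcal S|=N$. Let $\Phi$ be the maximum value in the definition of $w$. Initially $\Phi\le\log m$. By first-order optimality, every $w''\in\Delta_{2L}(\mathcal G)$ satisfies
$$\delta\langle w'',\sigma\rangle+H(w'')\le\Phi-D(w''\|w).$$
Pinsker's inequality gives $\delta\|w''-w\|_1\le D(w''\|w)+\delta^2/2$. Querying group $j$ therefore raises $\Phi$ by at most $\delta u_jy_j+\delta^2/2$. Every queried group has $|u_j|\le\kappa(1-p/2)$. After $N$ queries, the bound on the third sum would give
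$$\langle w',\sigma\rangle\le\Phi/\delta\le\kappa^2N(1-p/2)+2\delta N.$$
But (10) would give $\langle w',\sigma\rangle\ge\kappa^2N(1-p/5)-2\delta N$. These are incompatible because $\delta=\kappa^2p/100$.

Hence $|\mathcal S|<N$, and all unqueried groups have $\beta_j<p/4$. The final $w$ satisfies
$$\langle w,\sigma\rangle\ge\langle w',\sigma\rangle-\delta^{-1}\log m\ge\langle w',\sigma\rangle-\delta N.$$
By (10), $\langle w,d\rangle\le pN/8$. For any $\mathcal S'\subseteq\mathcal S$, the event $\mathcal E$ gives
$$\sum_{j\in\mathcal S'}\beta_j\le\sum_{j\in\mathcal S'}\frac12\Big(1-\frac{X_{Jj}}\kappa\sum_iw_iU_{ij}\Big)\le\langle w,d\rangle+\frac{\delta N}{2\kappa}\le\frac{pN}4.$$
Any $N$ groups thus have total $\beta_j$ at most $pN/2$, and the run jams.

If the run does not jam, it follows that fewer than $2L$ users of $\mathcal G$ have $d_i<pN/10$. By the bounds on the first two sums, $\sum_{j\in\mathcal S}B_{ij}y_j$ is within $2\delta N$ of $\kappa^2(|\mathcal S|-2d_i)$. Since $\kappa^2p/5>4\delta$, every user with $d_i\ge pN/10$ scores strictly below the victim. A victim in $\mathcal G$ is therefore in the output. ∎

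### D. Proof of Theorem 3

Let $\mathcal K$ be a $(p,1-p,N)$-crowd of at least $L$ users, and let $z$ be its coordinatewise majority row. Run the informed attack with GM answers $z$ and negative UID answers. Let $\mathcal S$ be the set of groups it queries and $\mathcal L$ the set of users it names. A victim whose answers agree with $z$ on $\mathcal S$ is found only if she is in $\mathcal L$.

*Part 1.* Take $p=\epsilon r/(8k)$ and $L=\lceil\max\{16\delta^{-2}\log n,\,8\ell/\epsilon\}\rceil$. For large $C$ we have $N\le C(k/r)^2\log m\le k$. Any $k$ groups then have total minority fraction below $pk$. By Markov's inequality, at most a fraction $pk/r=\epsilon/8$ of $\mathcal K$ differs from $z$ in more than $r$ groups of $\mathcal S$. Every other member can answer $z$ on $\mathcal S$ with at most $r$ lies. So at most a fraction $\epsilon/8+\ell/L\le\epsilon/4$ of $\mathcal K$ is identified despite $r$ lies.

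*Part 2.* We may assume $k\le m$. Take $p=\epsilon/(8k)$ and $L=\lceil16\delta^{-2}\log n\rceil$, where $n$ counts any appended groups. Then $N+2L\le Ck^2\log(mn)$ for the original $n$, and $\theta\le k/N$, if $C$ is large. The $N$ largest minority fractions in $\mathcal K$ sum to less than $pN$, and each of the others is less than $p$. Averaging over the accessible groups, the informed attack finds a uniform member of $\mathcal K$ with probability at most
$$\theta pN+kp+k/L\le3\epsilon/8.$$

In both parts, the bound holds for every such crowd. The removed sets are disjoint, so $P_*\le|\mathcal G|/m+3\epsilon/8$ whenever they are all crowds. The set $\mathcal G$ is independent of $J$. By Theorem 2, the CWS succeeds with probability at least
$$P_*-3\epsilon/8-2L^{-1/2}-2m^{-4}.$$
If $m\ge2L$, this is at least $P_*-\epsilon$. If $m<2L$, the CWS queries all users. ∎

### E. Proof of Theorem 4

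We combine the information density method [22] with a bound that is uniform over query sequences. Let $\imath(u,y)=\log(P(y|u)/P(y))$ for the pair $(U,Y)$ that defines $I(a)$. Then
$$e^{\imath}\le\Gamma:=\frac1{\rho_f\min\{a,1-a\}}=m^{o(1)}.$$
Put $T=\min\{n,\lfloor(1-\epsilon)\log m/I(a)\rfloor\}$ and $\lambda=(1-\epsilon/2)\log m$. The covariance of $U$ and $Y$ is $\rho_e\rho_fa(1-a)$. Pinsker's inequality gives $I(a)\ge m^{-o(1)}$, so $T\le m^{o(1)}$.

Fix the attacker's randomness. By postponing UID queries, we may assume that it queries $T$ distinct groups and then names at most $m^{\epsilon/3}$ users. For a transcript $h=(j_1,y_1,\dots,j_T,y_T)$, put
$$S_i(t)=\sum_{s\le t}\imath(\hat F_{ij_s},y_s).$$
Let $\omega_i(h)=e^{S_i(t)}$ at the first $t$ with $S_i(t)>\lambda$, and let $\omega_i(h)=0$ if there is no such $t$.

Given the scan and $J=i$, the response sequence has density $e^{S_i(T)}$ with respect to $P_Y^T$. Separating the event that $S_J$ ever exceeds $\lambda$, we obtain
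$$P(\text{success}\mid\hat F)\le\frac{m^{\epsilon/3}e^\lambda}{m}+\mathbb E_{y\sim P_Y^T}\,\frac1m\sum_i\omega_i(h(y)),$$
where $h(y)$ is the transcript produced by the responses $y$.

For a fixed $h$, the variables $\omega_i(h)$ are independent and lie in $[0,\Gamma e^\lambda]$. Their common mean is
$$\varpi(y)=P\Big(\max_{t\le T}\sum_{s\le t}\imath(U_s,Y_s)>\lambda\ \Big|\ Y^T=y\Big),$$
where the pairs $(U_s,Y_s)$ are independent copies of $(U,Y)$. The inequality $e^t\le1+2t$ on $[0,1]$ gives
$$P\Big(\sum_i\omega_i(h)\ge2m\varpi(y)+x\Gamma e^\lambda\Big)\le e^{-x}.$$
Take $x=T\log(2n)+\log m$, and apply a union bound over at most $(2n)^T$ transcripts. This yields
$$P(\text{success})\le m^{-\epsilon/2}\big(m^{\epsilon/3}+x\Gamma\big)+2\,\mathbb E\varpi(Y^T)+1/m.$$
The first term tends to zero because $x\Gamma\le m^{o(1)}$. By (4) and Kolmogorov's maximal inequality,
$$\mathbb E\varpi(Y^T)\le\frac{T(2+\log\Gamma)I(a)}{(\epsilon\log m/2)^2}\le\frac{4(2+\log\Gamma)}{\epsilon^2\log m}\to0.\qquad∎$$

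### F. Proof of Theorem 5

*Part 1.* Theorem 1 applies for every fixed $\epsilon$ once $m$ is large, and gives the upper bounds.

For the lower bounds, fix $a\in(p,q)$ and draw independent Bernoulli$(a)$ edges. Apply Lemma 1 to $F_{ij}-a$ with a fixed $\delta<\min\{a-p,q-a\}$. With high probability, every set of at least $L$ users has positive average margin on every $N$ groups. The network then belongs to the class.

An attack with $\mathbb E(Q_{UID})\le6L$ on the class uses at most $m^{\epsilon/3}$ UID queries with high probability. By Theorem 4, it then uses more than $(1-\epsilon)\log m/I(a)$ GM queries with high probability. For the total $Q$, Theorem 4 gives the same lower bound without the UID restriction. Now let $\epsilon\to0$ and use the continuity of $I$.

For the remaining parts, all four error rates are positive. The variances of $U$ and $Y$ are then bounded below, and the $\chi^2$ bound on mutual information gives $I(a)\le C_0a^2$ for a constant $C_0$.

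*Part 2.* Take $n=k$ and independent edges with probability $a=\sqrt{\log m/(2C_0k)}$. Then $kI(a)\le\frac12\log m$. Theorem 4 with $\epsilon=1/2$ rules out blind attacks with $m^{1/6}$ queries.

For large $m$, we have $a\le1/2$ and $ka\ge32\log m$. Fix $z\in\{0,1\}^k$ and a set of $s\ge32/a$ users. Their total distance from $z$ stochastically dominates a Binomial$(sk,a)$ variable. It is at most $ska/2$ with probability at most $e^{-ska/8}$. A union bound over $z$ and the sets gives
$$\sum_{s\ge32/a}2^km^se^{-ska/8}\le\sum_{s\ge32/a}m^{-2s}=o(1).$$
With high probability, every $z$ therefore has fewer than $32/a$ users within distance $ka/2$. The informed attacker queries all groups and names the users within that distance of the answers. It tolerates $ka/2\ge c'\sqrt{k\log m}$ lies. The same event excludes $(a/2,1-a/2,k)$-crowds of at least $32/a$ users, which proves Remark 3.

*Part 3.* Take $n=\lceil2k/\theta\rceil$ and independent edges with probability $a=3\log m/(k-1)$. With high probability, at least $k-1$ groups are accessible. The first $k-1$ of them separate all pairs of users, except with probability at most $m^2e^{-a(k-1)}=1/m$. The informed attacker queries these groups and sends one UID query.

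Theorem 4 with $\epsilon=1/2$ rules out blind attacks with $\log m/(2C_0a^2)\ge c'k^2/\log m$ queries. ∎
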